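# Step sizes, shuffling and the limits of the block bootstrap for Linear Stochastic Approximation with Markovian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samsonov, Sheshukova, Moulines and Naumov proved that the multiplier subsample bootstrap approximates the law of averaged Linear Stochastic Approximation (LSA) with Markovian noise at rate $n^{-1/10}$, and asked whether this can be improved. We show that the optimal rate of their procedure is $n^{-1/8}$. The lower bound covers all block lengths and all deterministic step sizes in $[0,1/2]$, monotone or not, that preserve the central limit theorem. It persists when the data are shuffled uniformly through a buffer of any size, refilled on any schedule. Nevertheless, the barrier depends on the order of the data. One deterministic order lifts the same bootstrap to the rate $n^{-1/3}$ with no loss of asymptotic efficiency, and no data-independent order does better. All rates hold up to logarithmic factors.

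## 1 Introduction

Confidence intervals for stochastic approximation are often built from the iterates alone, by comparing their averages over blocks of consecutive steps. This is attractive in reinforcement learning, where the observations come from one trajectory of a Markov chain $(Z_k)$ with unknown long-run covariance.

We consider the linear problem $\bar{\mathbf A}\theta^\star=\bar{\mathbf b}$, where $\bar{\mathbf A}$ and $\bar{\mathbf b}$ are the stationary means of $\mathbf A(Z_k)$ and $\mathbf b(Z_k)$. The LSA iterates and their Polyak–Ruppert average are
$$
\theta_k=\theta_{k-1}-\alpha_k\{\mathbf A(X_k)\theta_{k-1}-\mathbf b(X_k)\},\qquad X_k=Z_{\tau(k)},\qquad \bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k. \tag{1}
$$
The permutation $\tau$ of $\{1,\dots,n\}$ is the order in which the data are used. Usually $\tau(k)=k$, which we call the *arrival order*. For suitable step sizes,
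$$
\sqrt n(\bar\theta_n-\theta^\star)\xrightarrow{d}\mathcal N(0,\Sigma_\infty). \tag{2}
$$

Samsonov, Sheshukova, Moulines and Naumov [1] approximate the law in (2) by the multiplier subsample bootstrap (MSB) of [2]. Their bounds exhibit a conflict: variance estimation favours large steps, while normal approximation favours small ones. Balancing the two gives the rate $n^{-1/10}$, and they leave its improvement open. We determine how much of this conflict is real. Our contributions are the following.

- We show that, after retuning, the procedure of [1] attains the rate $n^{-1/8}$.
- We prove a matching lower bound over all block lengths, all step sizes in $[0,1/2]$ that preserve (2), and all uniform shuffling rules. Thus random shuffling, the usual remedy for dependent data, gains no power of $n$, whatever its memory.
- We show that the optimal rate over all data-independent orders is $n^{-1/3}$. We construct an order that attains it and determine the memory this requires.

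Up to logarithmic factors, the results are as follows.

| Orders allowed | Optimal MSB rate |
|---|---|
| arrival order | $n^{-1/8}$ |
| all uniform shuffles, with unlimited memory | $n^{-1/8}$ |
| all orders with buffer $O(\log^2n)$ | $n^{-1/8}$ |
| all orders with buffer $B_n$, where $B_n/\log^2n\to\infty$ | $n^{-1/3}$ |

Section 2 reviews earlier work. Section 3 treats the arrival order, Section 4 the lower bounds, and Section 5 the construction. Section 6 specializes the results to temporal difference (TD) learning. Complete proofs are in the appendices.

**Notations.** We write $\mathsf d_K$ for the Kolmogorov distance and $\|\cdot\|_p$ for the $L^p$ norm. The constants $c,C>0$ do not depend on $n$ and may change from line to line. In upper bounds they may depend on the model and on $\theta_0$. The relation $a_n\lesssim_{\log}a_n'$ means $a_n\le C(\log n)^Ca_n'$. All statements are for sufficiently large $n$.

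## 2 Related works

Markovian noise creates a bias of the order of the step size [3, 4]. For steps of order $k^{-\gamma}$, Cai, Qin and Zhang [5] show that it produces a normal approximation error of exact order $n^{1/2-\gamma}$ in scalar LSA, whenever its leading coefficient is nonzero. Liu [6] shows that $n^{-1/4}$ is the best Gaussian approximation rate among such schedules. Our lower bound uses the same bias, but must find it for irregular steps and randomly permuted data.

The MSB variance is essentially the overlapping batch means estimator [7]. For stationary sequences, its bias $1/b$ and fluctuation $\sqrt{b/n}$ give the classical rate $n^{-1/3}$ [8]. Batch means for stochastic gradient descent (SGD) were analysed in [9, 10]. For independent data, Ni and Huo [11] obtain the batch-means rate $n^{-(1-\gamma)/3}$ and a lower bound $n^{-(1-\gamma)/2}$ for estimators based on the iterates. A bias-reduced estimator is given in [12].

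The closest lower bound is that of Belomestny, Naumov and Samsonov [13]. For nonlinear SGD with independent noise and a fixed polynomial schedule, they show that the Gaussian approximation error and the variance estimation error cannot both be $o(n^{-1/6})$. Their bound allows any variance estimator based on the iterates. Ours concerns the MSB error itself, allows general schedules and orders, and comes with matching upper bounds.

Replay of Markovian data has been studied as a way to reduce optimization error [14, 15]. The order in Section 5 is a block interleaver, a standard device in coding theory. The counting argument for Theorem 2(c) is in the spirit of Ramsey's storage bounds for interleavers [16].

## 3 Accuracy of the multiplier subsample bootstrap for LSA

Put $\tilde{\mathbf A}=\mathbf A-\bar{\mathbf A}$ and $\varepsilon(z)=\mathbf A(z)\theta^\star-\mathbf b(z)$. We work with the models of [1].

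**A1.** The chain $(Z_k)_{k\ge0}$ has a Polish state space, kernel $\mathrm P$ and invariant law $\pi$, and $\sup_{z,z'}\mathsf d_{\rm tv}(\mathrm P^k(z,\cdot),\mathrm P^k(z',\cdot))\le4^{-\lfloor k/t_{\rm mix}\rfloor}$.

**A2.** The matrix $-\bar{\mathbf A}$ is Hurwitz, $\sup_z\|\mathbf A(z)\|\le2$, $\varepsilon$ is bounded, and $\Sigma_\varepsilon=\sum_{\ell\in\mathbb Z}\mathbb E_\pi[\varepsilon(Z_0)\varepsilon(Z_\ell)^\top]$ is positive definite.

The constant 2 is a normalization. In [1] the exponent in A1 is printed with a ceiling. We read it as the usual floor, and our examples satisfy both versions. The limit in (2) has covariance $\Sigma_\infty=\bar{\mathbf A}^{-1}\Sigma_\varepsilon\bar{\mathbf A}^{-\top}$.

A *design* specifies, for each $n$:

- deterministic steps $\alpha_1,\dots,\alpha_{n-1}\in[0,1/2]$;
- a deterministic block length $b\in\{1,\dots,n\}$;
- an order $\tau$, possibly random but independent of the chain.

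No relation between different values of $n$ is required. In place of a formula for the steps, we assume only the following.

**A3.** The design is *efficient*: (2) holds for every model satisfying A1–A2 and every $\theta_0$.

This excludes, for example, making the data nearly independent by discarding most of them.

Fix a unit vector $u$, and set $S_n=\sqrt n\,u^\top(\bar\theta_n-\theta^\star)$ and $\sigma^2=u^\top\Sigma_\infty u$. Let $\bar\theta_{b,t}$ be the average of the iterates over $I_t=\{t,\dots,t+b-1\}$. The MSB multiplies the centred block averages by independent standard normal weights. Its conditional law is $\mathcal N(0,\hat\sigma_b^2)$, and its error is the random variable $\Delta_n$, where
$$
\hat\sigma_b^2=\frac b{n-b+1}\sum_{t=0}^{n-b}\{u^\top(\bar\theta_{b,t}-\bar\theta_n)\}^2,\qquad \Delta_n=\mathsf d_K\big(\mathrm{Law}(S_n),\mathcal N(0,\hat\sigma_b^2)\big).
$$
Theorem 2 of [1] gives $\Delta_n\lesssim_{\log}n^{-1/10}$ with probability at least $1-1/n$.

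For $x=(x_0,\dots,x_{n-1})$, define a seminorm by
$$
[x]_b^2=\frac1{b(n-b+1)}\sum_{t=0}^{n-b}\Big(\sum_{k\in I_t}x_k\Big)^2\le\frac b{n-b+1}\sum_kx_k^2. \tag{3}
$$
The triangle inequality gives
$$
\big|\hat\sigma_b-[x]_b\big|\le\sqrt{b/n}\,|S_n|\qquad\text{for }x_k=u^\top(\theta_k-\theta^\star). \tag{4}
$$

**Theorem 1.** *Assume A1 and A2. Use the arrival order, $\alpha_k=\frac14(k+\lceil\log^2n\rceil)^{-5/8}$ and $b=\lceil n^{3/4}\rceil$. This design is efficient, and $\Delta_n\lesssim_{\log}n^{-1/8}$ with probability at least $1-1/n$.*

**Discussion.** The proof is in Appendix A. For steps of order $k^{-\gamma}$, the analysis in [1] bounds the effect of the block boundaries by $\sqrt{n^\gamma/b}$. We compute the second moment of each block directly, which replaces this term by $n^\gamma/b$.

## 4 Lower bounds for arbitrary step sizes and shuffles

An order has *buffer $B$* if $\tau(k)\le k+B$ for all $k$. It can then be run while storing at most $B$ waiting observations.

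An order is a *uniform shuffle* if there are deterministic integers $r_1\le\dots\le r_n=n$ with $r_k\ge k$ such that, given the past, $\tau(k)$ is uniform on the pool
$$
\mathcal P_k=\{1,\dots,r_k\}\setminus\{\tau(1),\dots,\tau(k-1)\}.
$$
The choice $r_k=k$ is the arrival order, and $r_k=\min(n,k+B)$ is the usual shuffle buffer. Shuffling within windows, growing buffers and a uniform permutation of the whole sample are also covered.

Our examples are scalar. Let $\pi$ give masses $2/3,1/6,1/6$ to $0,\sqrt3,-\sqrt3$. In the model $\mathsf M(\rho,a,\kappa)$, the chain starts from $\pi$. At each step it stays put with probability $\rho$ and is otherwise redrawn from $\pi$. The coefficients are
$$
\mathbf A(z)=a-\kappa z,\qquad\mathbf b(z)=z.
$$
The three models
$$
\mathsf M_1=\mathsf M(0,1,0),\qquad\mathsf M_2=\mathsf M(\tfrac14,1,0),\qquad\mathsf M_3=\mathsf M(\tfrac14,1,\tfrac14)
$$
satisfy A1–A2 with $t_{\rm mix}=1$ and $\theta^\star=0$. Take $\theta_0=0$ and $u=1$, and put $\delta_n=\max_{j\le3}\mathbb E_{\mathsf M_j}\Delta_n$.

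**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for every design satisfying A3 and all large $n$.*

*(a) If the order is a uniform shuffle, then $\delta_n\ge c\,n^{-1/8}/\log n$.*

*(b) For every order, $\delta_n\ge c\,n^{-1/3}/\log n$.*

*(c) If the order has buffer $O(\log^2n)$, then $\delta_n\ge c\,n^{-1/8}/\log n$.*

**Discussion.** Since $\Delta_n\le1$, the theorem also rules out faster bounds that hold with probability $1-1/n$.

The proof, in Appendix B, has three steps. Suppose that the error is about $\eta$.

1. The bootstrap variance must fluctuate by at most $\eta$. This forces $b\le C\eta^2n$.
2. It must also capture almost all of the true variance. Hence the influence of a typical update, and the gap between the uses of two neighbouring observations, both have length at most $R\asymp\eta b$.
3. Under a uniform shuffle, the influence profile and the law of the gap are both non-increasing. Two non-increasing profiles concentrated on $R$ points must overlap. The overlap gives $S_n$ a bias of order at least $\sqrt n/R$.

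Thus $\eta\ge c\,n^{-1/2}\eta^{-3}$. Shuffling does reduce the bias, but it spreads the dependence over a longer range, and the blocks must grow to cover that range.

## 5 An order that attains the rate $n^{-1/3}$

The third step suggests using neighbouring observations at times that are never very close and never very far apart.

Let $w=w_n\to\infty$ be integers with $2\le w\le\log n$, and put
$$
m=w^2\lceil\log n\rceil,\qquad D=w^2m,\qquad N=mD,\qquad n'=N\lfloor(n-1)/N\rfloor.
$$
Write each window of $N$ observations into a $D\times m$ array, row by row. Read it column by column, starting from the last column:
$$
\tau(qN+\ell D+r)=qN+rm-\ell,\qquad 0\le q<n'/N,\quad0\le\ell<m,\quad1\le r\le D. \tag{5}
$$
Set $\tau(k)=k$ for $k>n'$. Use $\alpha_k=1/w$ for $N<k\le n'$, and $\alpha_k=0$ otherwise.

**Theorem 3.** *Assume A1 and A2. This design is efficient, and there are numbers $v_n\to\sigma^2$ such that*
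$$
\mathsf d_K\big(\mathrm{Law}(S_n),\mathcal N(0,v_n)\big)\lesssim_{\log}n^{-1/2}.
$$
*Moreover, each of the following holds with probability at least $1-1/n$.*

*(a) For $b=\lceil n^{1/3}\rceil$, we have $\Delta_n\lesssim_{\log}n^{-1/3}$.*

*(b) For $b=3N$, we have $|2\hat\sigma_{2b}^2-\hat\sigma_b^2-v_n|\lesssim_{\log}n^{-1/2}$.*

**Discussion.** The proof is in Appendix C. The design uses no knowledge of $t_{\rm mix}$ or $\bar{\mathbf A}$. Its buffer is at most $w^6\lceil\log n\rceil^2$, and $w$ may grow arbitrarily slowly. By Theorem 2, both the exponent in (a) and this memory requirement are sharp.

Part (b) goes outside the MSB by using the bias correction of Politis and Romano [17]. It shows that the iterates alone then yield an approximation of the law of $S_n$ at the parametric rate, up to logarithms.

## 6 Application to TD learning

TD learning with features $\|\varphi\|\le1$, rewards $r\in[0,1]$ and discount $\lambda$ is the case $\mathbf A=\varphi(s)\{\varphi(s)-\lambda\varphi(s')\}^\top$, $\mathbf b=\varphi(s)r$ of (1). Theorems 1 and 3 apply under the TD assumptions of [1], together with $\Sigma_\varepsilon\succ0$.

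The lower bounds also hold within this class, already for $\lambda=0$. Their proof uses A3 only for $\mathsf M_1$, $\mathsf M(0,\frac12,0)$ and $\mathsf M(0,1,\frac14)$. For these models and for $\mathsf M_2,\mathsf M_3$, take
$$
\varphi(z)=\sqrt{(a-\kappa z)/2}\in[\tfrac12,1],\qquad r(z)=\frac{\varphi(z)}2+\frac z{20\varphi(z)}\in[0,1].
$$
Then $\theta^\star=1/2$, and $10(\theta_k-\theta^\star)$ follows $\mathsf M(\rho,a,\kappa)$ with steps $\alpha_k/2$. The error $\Delta_n$ is unchanged by this shift and rescaling.

## 7 Conclusion

Tuning improves the bootstrap rate of [1] to $n^{-1/8}$, and neither irregular steps nor uniform shuffling improve it further. A deterministic order gives $n^{-1/3}$, which is the limit of the procedure over data-independent orders. Our lower bounds do not cover data-dependent tuning. They concern the uniform error $\Delta_n$ studied in [1], so the coverage error at one fixed level may be smaller through cancellation. The exact logarithmic factors remain open.

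## A Proof of Theorem 1

The inequalities (P1)–(P6) used below are stated in Appendix D.

Let $\gamma=5/8$, $G_{i:k}=\prod_{l=i}^k(\mathrm I-\alpha_l\bar{\mathbf A})$ and
$$
J_k=-\sum_{i=1}^k\alpha_iG_{i+1:k}\varepsilon(Z_i),\qquad e_k=u^\top(\theta_k-\theta^\star-J_k).
$$
For large $n$, our steps satisfy the step-size assumption of [1]. We quote three facts from that paper.

1. By Corollary 1, $\mathsf d_K(\mathrm{Law}(S_n),\mathcal N(0,\sigma^2))\lesssim_{\log}n^{-1/4}+n^{1/2-\gamma}+n^{\gamma-1}$. In particular, the design is efficient.
2. By the bounds on $H_k^{(0)}$ and on random matrix products in Appendices D and E there, $\|e_k\|_{\log n}\lesssim_{\log}\alpha_k+\exp(-c\sum_{l\le k}\alpha_l)$ for $k<n$.
3. By Proposition 1 and Lemma 2, $\|G_{i:k}\|\le C\bar G_{i:k}$, where $\bar G_{i:k}=\prod_{l=i}^k(1-c\alpha_l)$, and $\sup_i\alpha_i\sum_{k\ge i}\bar G_{i+1:k}\le C$.

*Removing the remainder.* By fact 2, Markov's inequality and a union bound, $\sum_ke_k^2\lesssim_{\log}1$ with probability at least $1-n^{-2}$. Fact 3 and (P1) show that $n^{-1/2}\sum_ku^\top J_k$ has uniformly sub-Gaussian tails. Hence $|S_n|\lesssim_{\log}1$ with probability $1-O(n^{-2})$. By (3) and (4), with such probability,
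$$
\big|\hat\sigma_b-[u^\top J]_b\big|\lesssim_{\log}\sqrt{b/n}.
$$

*Fluctuation.* The array $\|\alpha_iG_{i+1:k}\|$ has bounded sums over $k$ by fact 3, and bounded sums over $i$ by telescoping. By Schur's test and (3), $[u^\top J]_b$ is a convex, $C\sqrt{b/n}$-Lipschitz function of $(\varepsilon(Z_i))_i$. Thus (P2) gives
$$
\Big|[u^\top J]_b-\big(\mathbb E[u^\top J]_b^2\big)^{1/2}\Big|\lesssim_{\log}\sqrt{b/n}
$$
with probability at least $1-n^{-2}$.

*Mean.* Put $Q_i^{(s)}=\alpha_i\sum_{k=i}^sG_{i+1:k}$, which is zero for $i>s$. For $i\le s<n$, telescoping gives
$$
Q_i^{(s)}-\bar{\mathbf A}^{-1}=\sum_{k=i}^s(\alpha_i-\alpha_{k+1})G_{i+1:k}-\bar{\mathbf A}^{-1}G_{i+1:s+1}.
$$
Here $\alpha_i-\alpha_{k+1}\ge0$. Telescoping over $i$ and over $k$ separately,
$$
\sum_{1\le i\le k\le s}(\alpha_i-\alpha_{k+1})\bar G_{i+1:k}\le\frac sc-\frac1c\sum_{i=1}^s(1-\bar G_{i+1:s+1})=\frac1c\sum_{i=1}^s\bar G_{i+1:s+1}\le\frac C{\alpha_n}.
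$$
Therefore $\sum_{i\le s}\|Q_i^{(s)}-\bar{\mathbf A}^{-1}\|\le Cn^\gamma$.

Now $\sum_{k\in I_t}J_k=-\sum_iW_i\varepsilon(Z_i)$, where $W_i=Q_i^{(t+b-1)}-Q_i^{(t-1)}$. These weights are bounded, and $\sum_i\|W_i-\bar{\mathbf A}^{-1}\mathbf 1_{I_t}(i)\|\le Cn^\gamma$. By A1, $\sup_i\sum_j\|\mathbb E\,\varepsilon(Z_i)\varepsilon(Z_j)^\top\|\le C$. Consequently, uniformly in $t$,
$$
\mathbb E\Big(\sum_{k\in I_t}u^\top J_k\Big)^2=\mathbb E\Big(\sum_{i\in I_t}u^\top\bar{\mathbf A}^{-1}\varepsilon(Z_i)\Big)^2+O(n^\gamma)=b\sigma^2+O(n^\gamma).
$$

Altogether, $|\hat\sigma_b^2-\sigma^2|\lesssim_{\log}\sqrt{b/n}+n^\gamma/b$ with probability $1-O(n^{-2})$. Both terms have order $n^{-1/8}$. Fact 1 and (P6) complete the proof. ∎

## B Proof of Theorem 2

All constants $c,C$ in this appendix are absolute. Put
$$
\eta=(\delta_n+1/n)\log n.
$$
If $\eta>n^{-1/8}$, there is nothing to prove. We therefore consider only large $n$ with $\eta\le n^{-1/8}$.

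For $1\le i\le k<n$, define
$$
g_{ik}=\alpha_i\prod_{l=i+1}^k(1-\alpha_l),\qquad Q_i=\sum_kg_{ik}.
$$
Set $g_{ik}=0$ for all other pairs, so that $Q_n=0$. The profile $g_{ik}$ is non-increasing in $k\ge i$, and $\sum_ig_{ik}=1-\prod_{l\le k}(1-\alpha_l)\le1$ for $k<n$. Define $Q_i'$ like $Q_i$, with $1-\alpha_l/2$ in place of $1-\alpha_l$.

In $\mathsf M(\rho,1,\kappa)$ with $\theta_0=0$,
$$
\theta_k=\sum_ig_{ik}X_i(1+\kappa\theta_{i-1}),\qquad S_n=\frac1{\sqrt n}\sum_jQ_jX_j(1+\kappa\theta_{j-1}). \tag{6}
$$
Thus $\theta_k$ is a polynomial in the $X_i$ with nonnegative coefficients, and its linear part is $\sum_ig_{ik}X_i$.

Every monomial in the $Z_s$ has nonnegative mean. Indeed, given the times at which the chain is redrawn, its mean is a product of moments of the symmetric law $\pi$. Also $\mathbb EZ_sZ_t=\rho^{|s-t|}$. Hence, in $\mathsf M_3$,
$$
\mu:=\mathbb E[S_n\mid\tau]\ge\frac1{4\sqrt n}\sum_{i<j}g_{i,j-1}\,Q_j\,4^{-|\tau(i)-\tau(j)|}. \tag{7}
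$$

### B.1 Consequences of efficiency

**Lemma 1.** *We have $\sum_{i\le n}(Q_i-1)^2=o(n)$ and $\sum_i\alpha_i=o(n)$. In each of $\mathsf M_1,\mathsf M_2,\mathsf M_3$,*
$$
\mathbb P\big(|S_n-\mathbb E[S_n\mid\tau]|>x\ \big|\ \tau\big)\le2e^{-cx^2}. \tag{8}
$$

*Proof.* In $\mathsf M(0,a,0)$, the variable $S_n$ is a linear form in independent variables with $\mathbb EX_i^2=1$ and $\mathbb EX_i^4=3$. So $\mathbb ES_n^4=3(\mathbb ES_n^2)^2$. Tightness and the Paley–Zygmund inequality show that $\mathbb ES_n^2$ is bounded. Then $S_n^2$ is uniformly integrable, and A3 gives $\mathbb ES_n^2\to a^{-2}$. Taking $a=1$ and $a=1/2$,
$$
\sum_iQ_i^2\sim n,\qquad\sum_i(Q_i')^2\sim4n.
$$

In $\mathsf M_1$, changing $\theta_0$ from 0 to 1 shifts $S_n$ by the constant $(n-\sum_iQ_i)/\sqrt n$. By A3 this shift tends to zero. Expanding the square proves the first claim.

For $\mathsf M_1$ and $\mathsf M_2$, (8) follows from (P1). In $\mathsf M(\rho,1,\frac14)$ we have $0\le1-\alpha_k\mathbf A(z)\le1-\alpha_k/2$, so $|\theta_k|\le2\sqrt3$ by induction. Changing $X_i$ therefore changes $\theta_i$ by at most $7\alpha_i$, and $S_n$ by at most $7Q_i'/\sqrt n$. So (P1) gives (8) for these models too, with $\rho\in\{0,\frac14\}$.

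Finally, consider $\mathsf M(0,1,\frac14)$. The terms of each sum in (6) are centred and orthogonal. Hence $\mathbb E\theta_k^2\ge\alpha_k^2$ and
$$
n\,\mathbb ES_n^2\ge\sum_jQ_j^2+\frac1{16}\sum_{j\ge2}Q_j^2\alpha_{j-1}^2.
$$
By (8) and A3, $\mathbb ES_n^2\to1$, so the last sum is $o(n)$. All but $o(n)$ of the $Q_j$ exceed $1/2$. Thus $\sum_j\alpha_j^2=o(n)$, and Cauchy–Schwarz gives $\sum_j\alpha_j=o(n)$. ∎

### B.2 Consequences of bootstrap accuracy

In $\mathsf M_1$ or $\mathsf M_2$, write $v=\mathbb ES_n^2$. In $\mathsf M_1$ we have $v\to1$. In $\mathsf M_2$, nonnegativity of the correlations and (8) give $1/2\le v\le C$.

**Lemma 2.** *In $\mathsf M_1$ and $\mathsf M_2$, $\mathbb E\min(1,|\hat\sigma_b^2-v|)\le C\eta$. In $\mathsf M_3$, $\mathbb E\min(1,\mu)\le C\eta$.*

*Proof.* Let $T$ be a large constant multiple of $\sqrt{\log n}$. In the first two models, $S_n$ is centred and sub-Gaussian. If $\hat\sigma_b^2$ exceeds a large constant, then $\Delta_n\ge c$. Otherwise, apply $\mathbb EY^2=\int_0^\infty2x\,\mathbb P(|Y|>x)\,dx$ to both laws and split the integral at $T$. This gives $|\hat\sigma_b^2-v|\le2T^2\Delta_n+C/n$, and the first claim follows.

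In $\mathsf M_3$, let $\psi(x)=\max(-T,\min(x,T))$. The bootstrap law is symmetric, so
$$
\mathbb E\psi(S_n)=\int_0^T\{\mathbb P(S_n>x)-\mathbb P(S_n<-x)\}\,dx\le2T\delta_n.
$$
On the other hand, $\psi(S_n)\ge\psi(S_n-\mu+\min(1,\mu))$. By (8) and $\mu\ge0$, the conditional mean of the right side is at least $\min(1,\mu)-1/n$. ∎

**Lemma 3.** *The block length satisfies $b\le C\eta^2n$.*

*Proof.* Work in $\mathsf M_1$, where the $X_i$ are independent for every order. For an interval $I$, let $V(I)=\mathbb E(\sum_{k\in I}\theta_k)^2$. All covariances of the iterates are nonnegative, so $V$ is monotone and superadditive.

Put $\bar b=n-b+1$ and $T_t=\sum_{k<t}\theta_k$. Write $T_{t+b}-T_t-\frac bnT_n=f_t^\top X$. Then $\hat\sigma_b^2=X^\top MX$ with $M=(b\bar b)^{-1}\sum_tf_tf_t^\top$. Since $\mathbb EX_i^4=3$,
$$
\|\hat\sigma_b^2-v\|_2^2=(\operatorname{tr}M-v)^2+2\|M\|_F^2.
$$
By (P3) and Lemma 2,
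$$
|\operatorname{tr}M-v|+\|M\|_F\le C\eta. \tag{9}
$$

Partition $\{0,\dots,n-1\}$ into intervals $J$ of length $\ell=\lceil b\bar b/(16n)\rceil$, the last possibly shorter. Let $\Pi$ be the orthogonal projection onto the span of the coefficient vectors of the sums $\sum_{k\in J}\theta_k$. Its rank is at most $2n/\ell$.

Each $T_t$ is a sum over whole intervals, plus possibly a proper part of one interval $J$. That part has variance at most $V(J)$, and each $J$ occurs in this way for at most $\ell-1$ values of $t$. Therefore
$$
\sum_t\|(\mathrm I-\Pi)f_t\|^2\le4(\ell-1)\sum_JV(J)\le4(\ell-1)nv\le\frac{b\bar bv}4.
$$
So $\operatorname{tr}(\Pi M)\ge\operatorname{tr}M-v/4\ge1/2$. Since $\operatorname{tr}(\Pi M)\le\sqrt{2n/\ell}\,\|M\|_F$, (9) gives $b\bar b\le C\eta^2n^2$. This proves the lemma if $b\le n/2$.

Suppose that $b>n/2$. Then $\bar b\le C\eta^2n=o(n)$. For an interval $I$, put $x_i=\sum_{k\in I}g_{ik}$. We have $0\le x_i\le Q_i$ and $\sum_ix_i\le|I|$, so
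$$
V(I)=\sum_ix_i^2\le|I|+\sum_ix_i(Q_i-1)\le|I|+\frac12V(I)+\frac12\sum_i(Q_i-1)^2.
$$
By Lemma 1, $V(I)=o(n)$ uniformly over $|I|\le\bar b$. Now
$$
f_t^\top X=(1-b/n)T_n-T_t-(T_n-T_{t+b}),
$$
and each of these terms has second moment $o(n)$. Hence $\operatorname{tr}M=o(1)$, which contradicts (9). ∎

For an integer $R\ge1$, call a position $i\in\{1,\dots,n\}$ *good* if
$$
Q_i\ge\frac12\qquad\text{and}\qquad\sum_{k<i+R}g_{ik}\ge\frac{Q_i}2.
$$

**Lemma 4.** *There is an integer $R$ with $1\le R\le C\eta^3n$ such that all but $n/500$ positions are good, and*
$$
\sum_{i,j:\ j\ge i+2R}\mathbb P\big(\tau(j)=\tau(i)+1\big)\le\frac n{100}. \tag{10}
$$

*Proof.* Work in $\mathsf M_2$. Since $v-\hat\sigma_b^2\le v\le C$, Lemma 2 gives $\mathbb E\hat\sigma_b^2\ge v-C\eta$. By (4) and Lemma 3, also $\mathbb E[\theta]_b^2\ge v-C\eta$. Put
$$
\varrho_{ij}=\mathbb E\,4^{-|\tau(i)-\tau(j)|},\qquad\Psi_{ij}=\sum_{k,l}g_{ik}g_{jl}\min\big(1,|k-l|/b\big).
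$$
A pair $k,l$ lies in at most $(b-|k-l|)_+$ blocks, and $\mathbb E\theta_k\theta_l=\sum_{i,j}\varrho_{ij}g_{ik}g_{jl}\ge0$. Hence
$$
(n-b+1)\,\mathbb E[\theta]_b^2\le nv-\sum_{i,j}\varrho_{ij}\Psi_{ij}.
$$
Using Lemma 3 again, we obtain an absolute constant $C_1$ with
$$
\sum_{i,j}\varrho_{ij}\Psi_{ij}\le C_1\eta n. \tag{11}
$$

For $i\le n-2$ with $Q_i>0$, the probability vector $(g_{ik}/Q_i)_k$ has no atom above $2/3$, because $\alpha_{i+1}\le1/2$. So $\Psi_{ii}\ge Q_i^2/(3b)$, and (11) gives $\eta b\ge c$. Set $R=\lceil10^4C_1\eta b\rceil$. Then $R\le C\eta b\le C\eta^3n$, and $R\le b$.

Suppose that $Q_i\ge1/2$ but $i$ is not good. By monotonicity, every set of $R$ consecutive integers has mass below $1/2$ under $(g_{ik}/Q_i)_k$. Two independent draws from this law then differ by at least $R/2$ with probability at least $1/2$. Thus $\Psi_{ii}\ge R/(16b)$. By (11) there are at most $0.0016n$ such positions. Only $o(n)$ positions have $Q_i<1/2$, which proves the first claim.

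If $i,j$ are good and $j\ge i+2R$, then $\Psi_{ij}\ge R/(8b)$. Also $\varrho_{ij}\ge\frac14\mathbb P(\tau(j)=\tau(i)+1)$. By (11), such pairs contribute at most $0.0032n$ to (10). Each position belongs to at most two pairs with $\tau(j)=\tau(i)+1$, so the remaining pairs contribute at most $0.004n$. ∎

The inequality $1\le R\le C\eta^3n$ **proves part (b)**.

For parts (a) and (c), it suffices to prove
$$
\mathbb E\min(1,\mu)\ge c\min(1,\sqrt n/R). \tag{12}
$$
Indeed, $\eta\to0$, so Lemmas 2 and 4 then give $\eta\ge c\,n^{-1/2}\eta^{-3}$, that is, $\eta\ge cn^{-1/8}$.

### B.3 Proof of (12) for uniform shuffles

*Step 1: waiting times have non-increasing laws.* The pool $\mathcal P_k$ has deterministic size $L_k=r_k-k+1$. Given the first $i$ draws, an observation in $\mathcal P_{i+1}$ is used at step $j\in(i,n]$ with probability
$$
h_{ij}=\frac1{L_j}\prod_{i<l<j}\Big(1-\frac1{L_l}\Big).
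$$
These probabilities sum to one, because $L_n=1$. Since $L_{j+1}\ge L_j-1$,
$$
h_{i,j+1}=h_{ij}\,\frac{L_j-1}{L_{j+1}}\le h_{ij}.
$$
Let $m_i$ be the first $j$ with $\sum_{l\le j}h_{il}\ge1/2$. Then
$$
L_jh_{ij}=\sum_{l\ge j}h_{il}\ge\frac12\qquad\text{for }i<j\le m_i. \tag{13}
$$

*Step 2: the successor of an observation is often waiting.* For $i<n$, let $E_i=\{\tau(i)+1\in\mathcal P_{i+1}\}$ and $q_i=\mathbb P(E_i)$. The event $E_i$ is determined by the first $i$ draws, so
$$
\mathbb P\big(E_i,\ \tau(j)=\tau(i)+1\big)=q_ih_{ij}.
$$
Let $K=\#\{i<n:r_{i+1}=r_i\}$. We bound $\sum_iq_i$ in two ways.

First, the observations enter the pool in $n-K$ batches, so exactly $K$ pairs $(s,s+1)$ enter together. In each such pair, $s$ is used first with probability $1/2$. Hence $\sum_iq_i\ge K/2$.

Second, every $s<n$ is used before $s+1$ with probability at least $1/2$, since the two are exchangeable once both are in the pool. If this happens at step $i$ and $E_i$ fails, then $\tau(i)=r_i=r_{i+1}$. When $r_i=r_{i+1}$, we have $L_i\ge2$, so this event has probability at most $1/2$. Hence $\sum_iq_i\ge(n-1-K)/2$.

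Averaging the two bounds gives $\sum_iq_i\ge(n-1)/4$.

*Step 3: overlap.* Put $\bar Q_j=\min(1,Q_j)$. Call $i$ *regular* if $\sum_{j=i+1}^k\bar Q_j\ge(k-i)/2$ for all $k\in(i,n]$. By the discrete Hardy–Littlewood maximal inequality and Lemma 1, at most $C\sum_j(1-\bar Q_j)=o(n)$ positions are not regular.

By (10) and (13), the sum of $q_i$ over those $i$ with $m_i\ge i+2R$ is at most $n/50$. Let $\mathcal I$ be the set of good, regular positions with $m_i<i+2R$. Then
$$
\sum_{i\in\mathcal I}q_i\ge\frac{n-1}4-\frac n{500}-\frac n{50}-o(n)\ge\frac n5.
$$

Fix $i\in\mathcal I$. On the $2R$ indices $j\in(i,i+2R]$, the sequences $h_{ij}\mathbf 1\{j\le m_i\}$ and $g_{i,j-1}$ are non-increasing, when extended by zero beyond $j=n$. Their sums are at least $1/2$ and $1/4$, respectively. Summation by parts, followed by Chebyshev's sum inequality, gives
$$
\sum_{i<j\le m_i}h_{ij}\,g_{i,j-1}\bar Q_j\ge\frac12\sum_{i<j\le m_i}h_{ij}\,g_{i,j-1}\ge\frac1{32R}.
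$$
We may therefore choose deterministic numbers $0\le\beta_{ij}\le g_{i,j-1}\bar Q_j$, vanishing unless $i<j\le m_i$, with $\sum_jh_{ij}\beta_{ij}=1/(32R)$.

*Step 4: the bias is not carried by rare orders.* Define
$$
U_j=\frac1{16\sqrt n}\sum_{i\in\mathcal I}\beta_{ij}\mathbf 1\{E_i,\ \tau(j)=\tau(i)+1\},\qquad U=\sum_jU_j,\qquad\Lambda=\frac{\sqrt n}{512R}.
$$
At most one term of $U_j$ is nonzero, so $0\le U_j\le1$. By (7), $U\le\mu$. By Step 3, $\mathbb EU\ge\Lambda/5$.

Given the first $j-1$ draws, the mean of $U_j$ is at most $(16\sqrt n)^{-1}\sum_i\beta_{ij}/L_j$. These bounds are deterministic, and by (13) they sum to at most $2\Lambda$. Hence $\mathbb EU^2\le(1+4\Lambda)\mathbb EU$. By Cauchy–Schwarz,
$$
\mathbb E\min(1,\mu)\ge\mathbb E\frac U{1+U}\ge\frac{(\mathbb EU)^2}{\mathbb EU+\mathbb EU^2}\ge\frac\Lambda{10+20\Lambda}.
$$
This proves (12), and with it part (a). ∎

### B.4 Proof of (12) for small buffers

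Fix any realization of an order with buffer $B=O(\log^2n)$. Choose an integer $H\asymp\log^2n$ with $H\ge200B$. Since $\sum_i(\tau(i)-i)=0$, we have $\sum_i|\tau(i)-i|\le2nB$. So at least $0.98n$ positions are good and satisfy $|\tau(i)-i|\le H$. Call such a position *fast* if $\alpha_i>1/(12H)$, and *slow* otherwise. Every good position has $\alpha_i\ge1/(4R)$.

*Case 1: at most $n/4$ positions are fast.* Then at least $0.4n$ pairs of observations $(s,s+1)$ are used at two slow positions. Denote these positions by $i<j$, so that $j-i\le3H$. Splitting $Q_i$ at $j$,
$$
\frac12\le Q_i\le3H\alpha_i+g_{ij}\frac{Q_j}{\alpha_j}\le\frac14+4R\,g_{i,j-1}Q_j.
$$
Thus $g_{i,j-1}Q_j\ge1/(16R)$, and (7) gives $\mu\ge c\sqrt n/R$.

*Case 2: more than $n/4$ positions are fast.* Put $y=\lceil(\log n)/20\rceil$ and $x=\lceil100H/y\rceil=O(\log n)$. Cut the positions into strips of length $x$, and the observation indices into intervals of length $y$. This divides the points $(i,\tau(i))$ among rectangular cells. The band $|\tau(i)-i|\le H$ meets at most $3H/y$ cells in each strip, and hence at most $6nH/(xy)\le0.06n$ cells in total.

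Discard the strips in which the steps sum to more than $(\log n)/20$. By Lemma 1, they contain $o(n)$ positions. A cell with $p$ remaining fast points contains at least $p-1$ pairs. So there are at least $n/6$ pairs $i<j$ of remaining fast positions that share a cell. For each of them, using $1-\alpha\ge e^{-2\alpha}$,
$$
g_{i,j-1}\ge\frac{n^{-1/10}}{12H},\qquad Q_j\ge\frac12,\qquad4^{-|\tau(i)-\tau(j)|}\ge n^{-1/10}.
$$
By (7), $\mu\ge cn^{3/10}/H\ge1$.

In both cases $\min(1,\mu)\ge c\min(1,\sqrt n/R)$. This proves (12), and with it part (c). ∎

## C Proof of Theorem 3

Write $\alpha=1/w$ and $\Gamma_{j:k}=(\mathrm I-\alpha\mathbf A(X_k))\cdots(\mathrm I-\alpha\mathbf A(X_j))$. Call a quantity *negligible* if it is $O(n^{-s})$ for every fixed $s$. Note that $N\lesssim_{\log}1$, and that $e^{-c\alpha m}$ is negligible.

### C.1 Localization of the iterates

If $N<k<l\le n'$ and $l-k<D$, then $|\tau(k)-\tau(l)|\ge m$. There are three cases in (5).

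- Within one column, the difference is a nonzero multiple of $m$.
- In successive columns of one window, the rows $r$ of $k$ and $r'$ of $l$ satisfy $r'<r$, and the difference is $(r-r')m+1$.
- Across two windows, the difference is at least $2m-1$.

All these indices also exceed $m$. By A1, any $m+1$ consecutive variables $X_k$ with $N<k\le n'$ are within $(m+1)4^{-\lfloor m/t_{\rm mix}\rfloor}$ in total variation of an independent sample from $\pi$. Since $\alpha m=o(m)$, any function of them bounded by $n^Ce^{C\alpha m}$ has the same mean as under independence, up to a negligible error.

Let $P\succ0$ solve $\bar{\mathbf A}^\top P+P\bar{\mathbf A}=\mathrm I$, and write $\|x\|_P^2=x^\top Px$. For each fixed even $p$, expansion in $\alpha$ gives
$$
\mathbb E_\pi\|(\mathrm I-\alpha\mathbf A(Z))x\|_P^p\le(1-c\alpha+C\alpha^2)\|x\|_P^p.
$$
Hence, under independence and for large $n$,
$$
\|\Gamma_{j+1:k}\|_p\le Ce^{-c\alpha(k-j)}, \tag{14}
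$$
where the constants may depend on $p$. Under independence, the vectors $\Gamma_{j+1:k}\varepsilon(X_j)$, $j\le k$, are also centred and orthogonal.

For $N+m\le k\le n'$, define
$$
Y_k=-\alpha\sum_{j=k-m+1}^k\Gamma_{j+1:k}\,\varepsilon(X_j).
$$
Set $Y_k=\theta_k-\theta^\star$ for $k<N+m$, and $Y_k=Y_{n'}$ for $k>n'$. By (14), $\max_k\|Y_k\|_p\le C$ for each fixed $p$. For $N+m\le k\le n'$, the mean of $Y_k$ is negligible, and
$$
\theta_k-\theta^\star=Y_k+\Gamma_{k-m+1:k}(\theta_{k-m}-\theta^\star).
$$
Outside an event of negligible probability, all $\|Y_k\|$ are at most $n$ and all $\|\Gamma_{k-m+1:k}\|$ are at most $n^{-4}$. Induction then gives $\|\theta_k-\theta^\star\|\le2n$ and
$$
\max_k\|\theta_k-\theta^\star-Y_k\|\le2n^{-3}. \tag{15}
$$

Next, replace $Z_N,Z_{2N},\dots,Z_{n'}$ by independent draws from $\pi$. Fill each gap independently from the conditional law of the chain given its two endpoints. A jointly measurable version of this law exists because the space is Polish. This *modified law* is within $n4^{-\lfloor N/t_{\rm mix}\rfloor}$ of the true law in total variation, so all the preceding estimates hold for it too.

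Under the modified law, the windows after the first form a stationary 1-dependent sequence. Each $Y_k$ depends only on its own window and the preceding one. Hence $(Y_k)$ is $3N$-dependent.

### C.2 Efficiency

Summing (1) over $N<k\le n'$ gives
$$
\bar{\mathbf A}\sum_k(\theta_{k-1}-\theta^\star)=w(\theta_N-\theta_{n'})-\sum_{s=N+1}^{n'}\varepsilon(Z_s)-\sum_k\tilde{\mathbf A}(X_k)(\theta_{k-1}-\theta^\star).
$$
The first term on the right is $o_{\mathbb P}(\sqrt n)$, and so is the contribution of any $O(N)$ iterates. By (15) and the central limit theorem for the chain, (2) will follow from
$$
\sum_{2N<k\le n'}\tilde{\mathbf A}(X_k)Y_{k-1}=o_{\mathbb P}(\sqrt n). \tag{16}
$$

Let $k$ lie in row $r$. Write $Y_{k-1}=Y_k'+Y_k''$, where $Y_k'$ collects the terms with $j>k-r$, that is, those in the same column as $k$. By (14) and orthogonality, up to negligible errors,
$$
\|Y_k'\|_2\le C\sqrt\alpha,\qquad\|Y_k''\|_2\le C\sqrt\alpha\,e^{-c\alpha r}.
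$$

For the first part, work under the true law. Put $s=\tau(k)$ and $\zeta_s=\tilde{\mathbf A}(Z_s)Y_k'$. By (5), $Y_k'$ depends only on $Z_1,\dots,Z_{s-m}$. For $s'<s$, conditioning on the chain up to time $\max(s',s-m)$ gives
$$
|\mathbb E\,\zeta_{s'}^\top\zeta_s|\le C\alpha\,4^{-\lfloor\min(m,s-s')/t_{\rm mix}\rfloor}.
$$
Thus $\mathbb E\|\sum_s\zeta_s\|^2\le Cn\alpha=o(n)$.

For the second part, work under the modified law. Each $\tilde{\mathbf A}(X_k)Y_k''$ has negligible mean, because it is centred under independence. By the triangle inequality, the sum over one window has $L^2$ norm at most $Cm\sqrt w$. These window sums are 2-dependent. So the total has second moment at most $C(n/N)m^2w=Cn/w=o(n)$. This proves (16).

### C.3 Gaussian and bootstrap approximation

Work under the modified law, and put $y_k=u^\top Y_k$. For $2N<k\le n'$, this sequence has negligible means, and its law is periodic with period $N$. Define
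$$
\chi_h=\frac1N\sum_{k=2N+1}^{3N}\operatorname{Cov}(y_k,y_{k+|h|}),\qquad v_n=\sum_{|h|\le3N}\chi_h.
$$
Bounded moments and $3N$-dependence give
$$
\mathbb E\sum_ky_k=O(N),\qquad\operatorname{Var}\sum_ky_k=nv_n+O(N^2).
$$
By (2), (15) and Fatou's lemma, $\liminf v_n\ge\sigma^2>0$. Now (P4), (P6) and (15) yield
$$
\mathsf d_K\big(\mathrm{Law}(S_n),\mathcal N(0,v_n)\big)\le CN^2/\sqrt n.
$$
Comparison with (2) shows that $v_n\to\sigma^2$.

Let $3N\le b\le\sqrt n$ and $U_t=b^{-1}(\sum_{k\in I_t}y_k)^2$. Rosenthal's inequality, applied to the residue classes modulo $3N+1$, gives $\|U_t\|_{16}\lesssim_{\log}1$. All but $O(N)$ values of $t$ can be grouped into full periods in which $I_t\subset(2N,n']$. Over each such period, the average of $\mathbb EU_t$ is, up to a negligible error,
$$
\sum_{|h|\le3N}\Big(1-\frac{|h|}b\Big)\chi_h=v_n-\frac{K_n}b,\qquad K_n=\sum_{|h|\le3N}|h|\chi_h=O(N^2).
$$

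Apply (P5) to the $(b+3N)$-dependent sequence $(U_t)$, whose average is $[y]_b^2$. Apply it also to $(y_k)$, which gives $|S_n|\lesssim_{\log}1$. Together with (4) and (15), we obtain
$$
\Big|\hat\sigma_b^2-v_n+\frac{K_n}b\Big|\lesssim_{\log}\sqrt{b/n}
$$
with probability $1-O(n^{-2})$. The same holds under the true law.

Taking $b=\lceil n^{1/3}\rceil$ and using (P6) proves (a). For the block lengths $3N$ and $6N$, the terms in $K_n$ cancel in $2\hat\sigma_{6N}^2-\hat\sigma_{3N}^2$. This proves (b). ∎

## D Probability inequalities

**(P1) Bounded differences [18].** Assume A1. If changing the $i$-th argument changes $f$ by at most $c_i$, then $F=f(Z_1,\dots,Z_n)$ satisfies
$$
\mathbb P(|F-\mathbb EF|\ge x)\le2\exp\Big(-cx^2\Big/\sum_ic_i^2\Big),
$$
where $c$ depends only on $t_{\rm mix}$.

**(P2) Convex concentration [19].** Let $\xi_1,\dots,\xi_r\in[0,1]$. Let $\Gamma$ be upper triangular with unit diagonal, where $\Gamma_{ij}^2$ bounds the total variation distance between any two conditional laws of $(\xi_j,\dots,\xi_r)$ given $(\xi_1,\dots,\xi_i)$. For convex, 1-Lipschitz $f$,
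$$
\mathbb P(|f(\xi)-\mathbb Ef(\xi)|\ge x)\le2\exp(-cx^2/\|\Gamma\|^2).
$$
We apply this to the rescaled coordinates of $\varepsilon(Z_1),\varepsilon(Z_2),\dots$, listed in order. By A1, the entries $\Gamma_{ij}$ decay geometrically in $j-i$, so $\|\Gamma\|\le C$.

**(P3) Hypercontractivity [20, Chapter 10].** A polynomial $Y$ of degree at most two in independent variables with the three-point law $\pi$ satisfies $\|Y\|_4\le C\|Y\|_2$. By the Paley–Zygmund inequality, $\mathbb E\min(1,|Y|)\ge c\min(1,\|Y\|_2)$.

**(P4) Normal approximation [21, Theorem 2.6].** If the $\xi_i$ are centred and $h$-dependent, and $\sum_i\xi_i$ has variance one, then its Kolmogorov distance to $\mathcal N(0,1)$ is at most $75(10h+1)^2\sum_i\mathbb E|\xi_i|^3$.

**(P5) Sums of dependent variables.** Let $(U_t)$ be at most $n$ variables that are $h$-dependent, with $1\le h\le2\sqrt n$ and $\max_t\|U_t\|_{16}\lesssim_{\log}1$. Then $|\sum_t(U_t-\mathbb EU_t)|\lesssim_{\log}\sqrt{nh}$ with probability $1-O(n^{-2})$.

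*Proof.* Truncate the variables at $\pm n^{1/4}$. The probability that any of them changes is $\lesssim_{\log}n^{-3}$, and the mean of the sum changes by $o(1)$. Each residue class modulo $h+1$ consists of independent variables. By Bernstein's inequality, its centred sum has absolute value $\lesssim_{\log}\sqrt{n/h}+n^{1/4}$ with probability at least $1-n^{-3}$. Sum over the classes and use $n^{1/4}\le C\sqrt{n/h}$. ∎

**(P6) Gaussian comparison [1, Appendix F].** For $v,v'>0$, we have $\mathsf d_K(\mathcal N(0,v),\mathcal N(0,v'))\le\frac32|v/v'-1|$.
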